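\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\xu}{\bar{\mathbf{x}}^{(t)}}
\newcommand{\yu}{\bar{\mathbf{y}}^{(t)}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the lower complexity bounds for\\ convex-concave bilinear saddle-point problems}
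\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Xu proved that no deterministic first-order method has a worst-case rate better than $1/t$ on affinely constrained problems or on bilinear saddle-point problems, or better than $1/t^2$ when the objective is strongly convex. Their proof computes Krylov subspaces, minimizes quadratics over them, and reaches general methods through a sequence of rotations. We give a direct proof that needs none of these steps. The constraint matrix is a multiple of the identity minus a shift, and the shift gains one link per oracle call. Every bound then follows in a few lines from two telescoping identities. The proof is self-contained, improves all the constants in the two main theorems, and allows the radii in the convex saddle-point bound to be prescribed.

\medskip
\noindent\textbf{Keywords} Saddle-point problems, affine constraints, first-order methods, lower complexity bound, resisting oracle

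\medskip
\noindent\textbf{Mathematics Subject Classification} 90C25, 90C60, 68Q25
\end{abstract}

\section{Introduction}

On very large convex problems, gradients and matrix-vector products are often the only affordable operations. With them, an unconstrained smooth convex function can be minimized at the rate $1/t^2$ \cite{nesterov2004}. Ouyang and Xu \cite{ox} showed that this rate is out of reach once a linear constraint or a bilinear term is present. This paper gives a simpler proof of their result.

The setting is the bilinear saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{\vx\in X}\max_{\vy\in Y}\ f(\vx)+\ip{\vA\vx-\vb}{\vy}-g(\vy),
\end{equation}
with closed convex sets $X\subseteq\RR^n$ and $Y\subseteq\RR^m$, a smooth convex function $f$, and a closed convex function $g$. Let $\phi(\vx)$ be the supremum over $\vy\in Y$ of the function in \eqref{eq:spp}, and let $\psi(\vy)$ be its infimum over $\vx\in X$. These primal and dual objectives satisfy
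\begin{equation}\label{eq:weak}
\psi(\vy)\le\phi(\vx)\qquad\text{for all }\vx\in X,\ \vy\in Y.
\end{equation}
The choice $X=\RR^n$, $Y=\RR^m$, $g=0$ gives the affinely constrained problem
\begin{equation}\label{eq:eco}
\min_{\vx\in\RR^n}\ f(\vx)\quad\text{s.t.}\quad \vA\vx=\vb.
\end{equation}
Its \emph{primal-dual solutions} are the pairs $(\vx^*,\vy^*)$ with $\vA\vx^*=\vb$ and $\nabla f(\vx^*)+\vA^\top\vy^*=\vzero$.

\subsection{Main goal}

We work in the model of \cite{ox}. A \emph{first-order method} $\cM$ is given $X$, $Y$, $g$, $\vb$ and the constants of the problem class. It learns about $f$ and $\vA$ from the oracle
\[
\cO(\vx,\vy)=\big(\nabla f(\vx),\ \vA\vx,\ \vA^\top\vy\big).
\]
For each $t$, the inquiry point $(\vx^{(t)},\vy^{(t)})\in X\times Y$ and the output $(\xu,\yu)\in X\times Y$ are arbitrary deterministic functions of the given data and of the $t$ answers $\cO(\vx^{(i)},\vy^{(i)})$, $0\le i<t$. No linear span assumption is made. Our question is the following.
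\begin{center}
\fbox{\parbox{0.88\linewidth}{Can the lower bounds be proved for all such methods directly, without computing Krylov subspaces and without rotating the instance?}}
\end{center}

\subsection{Main results}

We prove the following two theorems in this way.

\begin{theorem}[affinely constrained problems]\label{thm:eco}
Let $t\ge1$ and $4t+3\le m\le n$, let $L_A,R>0$, and let $\cM$ be any first-order method.
\begin{enumerate}
\item[(i)] For each $L_f>0$, some instance of \eqref{eq:eco} with $L_f$-Lipschitz $\nabla f$ and $\|\vA\|=L_A$ has a primal-dual solution $(\vx^*,\vy^*)$ with $\|\vx^*\|=R$ and
\begin{align}
\big|f(\xu)-f(\vx^*)\big|&\ge\frac{L_f\|\vx^*\|^2}{4(t+2)}+\frac{L_A\|\vx^*\|\,\|\vy^*\|}{8(t+2)},\label{eq:obj}\\
\|\vA\xu-\vb\|&\ge\frac{L_A\|\vx^*\|}{2(t+2)}.\label{eq:feas}
\end{align}
\item[(ii)] For each $\mu>0$, some instance of \eqref{eq:eco} with $\mu$-strongly convex $f$ and $\|\vA\|=L_A$ has a unique primal-dual solution $(\vx^*,\vy^*)$, with $\|\vx^*\|=R$ and
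\begin{equation}\label{eq:dist}
\|\xu-\vx^*\|^2\ge\frac{L_A^2\|\vy^*\|^2}{32\mu^2(t+1)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[bilinear saddle-point problems]\label{thm:spp}
Let $t\ge1$ and $4t+3\le m\le n$, let $X$ and $Y$ be the Euclidean balls about the origin with given radii $R_X,R_Y>0$, and let $\cM$ be any first-order method.
\begin{enumerate}
\item[(i)] For all $L_f,L_A\ge0$, some instance of \eqref{eq:spp} with $L_f$-Lipschitz $\nabla f$ and $\|\vA\|=L_A$ satisfies
\begin{equation}\label{eq:gap}
\phi(\xu)-\psi(\yu)\ge\frac{L_fR_X^2}{8(t+2)^2}+\frac{L_AR_XR_Y}{2(t+2)}.
\end{equation}
\item[(ii)] For all $\mu,L_A>0$ with $R_X\ge L_AR_Y/(4\mu(t+1))$, some instance of \eqref{eq:spp} with $\mu$-strongly convex $f$ and $\|\vA\|=L_A$ has a unique primal solution $\vx^*$ and satisfies
\begin{equation}\label{eq:gap-sc}
\phi(\xu)-\psi(\yu)\ge\frac{\mu}{2}\|\xu-\vx^*\|^2\ge\frac{L_A^2R_Y^2}{64\mu(t+1)^2}.
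\end{equation}
\end{enumerate}
\end{theorem}

These statements imply Theorems 1 and 2 of \cite{ox}; our numbering and constants for that paper are those of its 2018 arXiv version. Indeed, its hypothesis $t<m/4-2$ means $m\ge4t+9$, it lets the construction choose the radii, and each of its coefficients is smaller than ours, as Table~\ref{tab:constants} shows. The more detailed Theorems 6, 8, 9 and 10 of \cite{ox} follow as well, and Theorem 7 there is recovered in Remark~\ref{rmk:signed}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llcc}
\toprule
Bound & Term & Coefficient in \cite{ox} & Coefficient here\\
\midrule
\eqref{eq:obj} & $L_f\|\vx^*\|^2$ & $\frac{3}{128(2t+5)^2}$ & $\frac{1}{4(t+2)}$\\
\eqref{eq:obj} & $L_A\|\vx^*\|\,\|\vy^*\|$ & $\frac{\sqrt3}{8(2t+5)}$ & $\frac{1}{8(t+2)}$\\
\eqref{eq:feas} & $L_A\|\vx^*\|$ & $\frac{\sqrt3}{4\sqrt2(2t+5)}$ & $\frac{1}{2(t+2)}$\\
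\eqref{eq:dist} & $L_A^2\|\vy^*\|^2/\mu^2$ & $\frac{5}{256(2t+5)^2}$ & $\frac{1}{32(t+1)^2}$\\
\eqref{eq:gap} & $L_fR_X^2$ & $\frac{1}{16(4t+9)^2}$ & $\frac{1}{8(t+2)^2}$\\
\eqref{eq:gap} & $L_AR_XR_Y$ & $\frac{2+\sqrt2}{4(4t+9)}$ & $\frac{1}{2(t+2)}$\\
\eqref{eq:gap-sc} & $L_A^2R_Y^2/\mu$ & $\frac{5}{512(4t+9)^2}$ & $\frac{1}{64(t+1)^2}$\\
\bottomrule
\end{tabular}
\caption{Comparison with the two main theorems of \cite{ox}.}\label{tab:constants}
\end{table}

\subsection{Literature review}

The devices we use are known. Our contribution is an arrangement of them under which almost nothing has to be computed.

\medskip
\noindent\textbf{The original proof.} The instance in \cite{ox} has a difference matrix, an all-ones right-hand side, and the solution $(1,2,\ldots,2k)$. Its analysis identifies two families of Krylov subspaces, minimizes a quadratic over one of them, and evaluates power sums up to degree four. General methods are then handled by Nemirovski's rotation technique \cite{nem91,nem92}, which was developed for linear equations and already gives a residual bound of the order of \eqref{eq:feas}. Recent work such as \cite{xin} still goes through this machinery.

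We keep a difference matrix, and we borrow two objectives from \cite{ox}: the square of an unreachable coordinate and the squared norm. The main change is to concentrate $\vb$ on the first vector of the chain. Since $\vb$ then says nothing about the other vectors, they can be chosen freely while the method runs. Moreover, one constant vector now serves as the primal solution, as the certificate of infeasibility of the output, and as the multiplier in Theorem~\ref{thm:eco}(i).

\medskip
\noindent\textbf{Chain instances.} Our third objective is a least-squares form of Nesterov's worst-case quadratic \cite[Section 2.1.2]{nesterov2004}. Park and Ryu \cite{park} use a shift in a similar way to bound fixed-point residuals from below. For gradient-span methods, Luo, Rodomanov and Stich \cite{luo} reduce saddle-point lower bounds to Nesterov's construction, one term at a time. Chains for the strongly-convex-strongly-concave case are given in \cite{zhang}.

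\medskip
\noindent\textbf{Resisting oracles.} Building the instance in response to the method goes back to Nemirovski and Yudin \cite{ny}. We use the form in which each new direction is orthogonal to all earlier inquiries, as in \cite{ws,carmon}. Loginov et al.\ \cite[Proposition G.7]{loginov} apply an argument of this kind to the products $\vA\vx$ and $\vA^\top\vy$ for bilinear games on $\ell_1$ balls and simplices. Theirs is the closest relative of Section~\ref{sec:proof} that we know. For randomized methods on linear systems, see \cite{dem} and the short proof in \cite{shamir}.

\subsection{Notation and outline}

Vector norms are Euclidean, matrix norms are spectral, and $\ve_j$ is the $j$-th standard basis vector. We regard $\RR^m$ as a subspace of $\RR^n$ by appending zeros, and we write $\vJ=[\,\mathbf{I}_m\ \ \mathbf{O}\,]\in\RR^{m\times n}$. Thus $\vJ\vu=\vu$ and $\vJ^\top\vu=\vu$ for $\vu\in\RR^m$.

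Section~\ref{sec:eco} constructs the instances and proves Theorem~\ref{thm:eco}. Section~\ref{sec:spp} proves Theorem~\ref{thm:spp}. Neither proof uses an outside result. Section~\ref{sec:tight} discusses tightness, and Section~\ref{sec:end} contains final remarks.

\section{Lower complexity bounds for affinely constrained problems}\label{sec:eco}

We first describe the instances and state the one fact that we need about first-order methods. We then derive the bounds, and we prove that fact at the end of the section.

\subsection{Special instances and a key proposition}

Let $2\le N\le m$. A \emph{chain} is an orthonormal sequence $\vu_1,\ldots,\vu_N$ in $\RR^m$ with $\vu_1=\ve_1$. Given a chain, put
\begin{equation}\label{eq:D}
\vD=\vJ-\sum_{j=1}^{N-1}\vu_{j+1}\vu_j^\top\in\RR^{m\times n},\qquad \vs_j=\vu_1+\cdots+\vu_j.
\end{equation}

\begin{lemma}\label{lem:D}
The matrix $\vD$ has full row rank, its norm lies in $[1,2]$ and is the same for all chains of length $N$, and
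\begin{equation}\label{eq:tele}
\vD\vs_N=\vu_1,\qquad \vD^\top\vs_j=\vu_j\quad(1\le j\le N).
\end{equation}
\end{lemma}

\begin{proof}
Extend the chain to an orthonormal basis of $\RR^m$, and then of $\RR^n$. In these bases $\vD$ has $1$ on the diagonal, $-1$ in the first $N-1$ subdiagonal positions, and $0$ elsewhere. This matrix does not depend on the chain, has rank $m$ and norm at least $1$, and is a difference of two matrices of norm $1$. With $\vu_0=\vu_{N+1}=\vzero$, we have $\vD\vu_j=\vu_j-\vu_{j+1}$ and $\vD^\top\vu_j=\vu_j-\vu_{j-1}$. Summing gives \eqref{eq:tele}.
\end{proof}

For $L_A\ge0$ and $R>0$, let $a=L_A/\|\vD\|\in[L_A/2,L_A]$ and $\sigma=R/\sqrt N$, and define
\begin{equation}\label{eq:Ab}
\vA=a\vD,\qquad \vb=a\sigma\vu_1,\qquad \vx^*=\sigma\vs_N,\qquad \vr(\vx)=\vD\vx-\sigma\vu_1.
\end{equation}
Then $\|\vA\|=L_A$, $\|\vx^*\|=R$ and $\vA\vx-\vb=a\,\vr(\vx)$, and \eqref{eq:tele} gives $\vr(\vx^*)=\vzero$. We always take $g=0$, and $f$ is one of the convex quadratics
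\begin{equation}\label{eq:f}
f_1(\vx)=\frac{L_f}{2}\ip{\vu_N}{\vx}^2,\qquad
f_2(\vx)=\frac{\mu}{2}\|\vx\|^2,\qquad
f_3(\vx)=\frac{L_f}{8}\|\vr(\vx)\|^2.
\end{equation}
The function $f_2$ is $\mu$-strongly convex. The gradients of $f_1$ and $f_3$ are $L_f$-Lipschitz, the latter because $\|\vD\|\le2$.

\begin{proposition}\label{pro:key}
Let $t\ge1$, $N\ge t+2$ and $N+2t<m\le n$. Fix $X$, $Y$, the constants in \eqref{eq:Ab} and \eqref{eq:f}, and one of the three formulas for $f$. For every first-order method there is a chain such that the output on the resulting instance satisfies
\begin{equation}\label{eq:hidden}
\ip{\vu_j}{\xu}=0\qquad\text{for }t+2\le j\le N.
\end{equation}
\end{proposition}

We use $N=t+2$ in the convex cases and $N=2t+2$ in the strongly convex cases. Both values are allowed when $m\ge4t+3$, and the chain is always the one supplied by the proposition.

By \eqref{eq:tele} and \eqref{eq:hidden}, we have $\ip{\vs_N}{\vr(\xu)}=\ip{\vu_N}{\xu}-\sigma=-\sigma$. Since $\|\vs_N\|=\sqrt N$, the Cauchy--Schwarz inequality gives
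\begin{equation}\label{eq:res}
\|\vr(\xu)\|\ge R/N.
\end{equation}

\subsection{A lower complexity bound for the convex case}

\begin{proof}[Proof of Theorem~\ref{thm:eco}(i)]
Take $N=t+2$ and $f=f_1$. Multiplying \eqref{eq:res} by $a\ge L_A/2$ gives \eqref{eq:feas}. Let $\vy^*=-(L_f\sigma/a)\vs_N$. By \eqref{eq:tele}, $\vA^\top\vy^*=-L_f\sigma\vu_N=-\nabla f(\vx^*)$, so $(\vx^*,\vy^*)$ is a primal-dual solution. Moreover $L_A\|\vy^*\|\le2L_fR$, and $f(\xu)=0$ by \eqref{eq:hidden}. Hence
\[
\big|f(\xu)-f(\vx^*)\big|=\frac{L_fR^2}{2N}\ge\frac{L_fR^2}{4N}+\frac{L_AR\,\|\vy^*\|}{8N}.\qedhere
\]
\end{proof}

\begin{remark}[a variant without the absolute value]\label{rmk:signed}
This remark is not needed for Theorems~\ref{thm:eco} and~\ref{thm:spp}. Theorem 7 of \cite{ox} bounds $f(\xu)-f(\vx^*)$ itself, for $0\le L_A\le L_f$. To obtain it for every $L_A\ge0$, let $N=t+2$, pick $\lambda>0$ with $\lambda L_A\le L_fR/(16N)$, and take $f(\vx)=f_3(\vx)-\lambda\ip{\vu_1}{\vA\vx-\vb}$. The new term adds the known vector $-\lambda a\ve_1$ to every gradient, so Proposition~\ref{pro:key} still applies and \eqref{eq:feas} still holds. Now $\vy^*=\lambda\vu_1$ is a multiplier for $\vx^*$. With $\rho=\|\vr(\xu)\|\ge R/N$, we get
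\[
f(\xu)-f(\vx^*)\ge\frac{L_f\rho^2}{8}-\lambda L_A\rho\ge\frac{L_f\rho^2}{16}\ge\frac{L_f\|\vx^*\|^2}{32(t+2)^2}+\frac{L_A\|\vx^*\|\,\|\vy^*\|}{2(t+2)}.
\]
Both coefficients exceed those of \cite{ox}, which appear in the first two rows of Table~\ref{tab:constants}.
\end{remark}

\subsection{A lower complexity bound for the strongly convex case}\label{sec:sc}

\begin{proof}[Proof of Theorem~\ref{thm:eco}(ii)]
Take $N=2t+2$ and $f=f_2$, and let $\vy^*=-(\mu\sigma/a)(\vs_1+\cdots+\vs_N)$. By \eqref{eq:tele}, $\vA^\top\vy^*=-\mu\vx^*$, so $(\vx^*,\vy^*)$ is a primal-dual solution. It is unique because $f$ is strongly convex and $\vA$ has full row rank. By \eqref{eq:hidden}, $\vx^*-\xu$ has component $\sigma$ along each of the last $N/2$ vectors of the chain. Also, $\|\vs_j\|\le\sqrt N$ for all $j$. Therefore
\begin{equation}\label{eq:sc}
\|\xu-\vx^*\|^2\ge\frac{R^2}{2},\qquad \|\vy^*\|\le\frac{\mu NR}{a}\le\frac{4\mu(t+1)R}{L_A}.
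\end{equation}
Eliminating $R$ gives \eqref{eq:dist}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:key}}\label{sec:proof}

\begin{proof}
We first check that the oracle reveals one link at a time. Let $1\le i\le t$, and suppose that $\vx$ and $\vy$ are orthogonal to $\vu_{i+1},\ldots,\vu_N$. Put
\[
\vD_i=\vJ-\sum_{j=1}^{i}\vu_{j+1}\vu_j^\top,\qquad \vz=\vD_i\vx-\sigma\vu_1.
\]
Then $\vz$ is orthogonal to $\vu_{i+2},\ldots,\vu_N$. So the terms with $j>i$ in \eqref{eq:D} contribute nothing to $\vD\vx$, $\vD^\top\vy$ or $\vD^\top\vz$, and
\begin{equation}\label{eq:answers}
\begin{gathered}
\vA\vx=a\vD_i\vx,\qquad \vA^\top\vy=a\vD_i^\top\vy,\\
\nabla f_1(\vx)=\vzero,\qquad \nabla f_2(\vx)=\mu\vx,\qquad \nabla f_3(\vx)=\tfrac{L_f}{4}\vD_i^\top\vz.
\end{gathered}
\end{equation}
The right-hand sides involve the chain only through $\vu_1,\ldots,\vu_{i+1}$.

The number $a$ and the data given to the method, including $\vb=a\sigma\ve_1$, are the same for all chains. We can therefore start the method with only $\vu_1$ chosen. In round $i=1,\ldots,t$, it presents the inquiry $(\vx^{(i-1)},\vy^{(i-1)})$. Choose a unit vector $\vu_{i+1}\in\RR^m$ orthogonal to $\vu_1,\ldots,\vu_i$ and to the $2i$ inquiry vectors seen so far, and answer by \eqref{eq:answers}. After round $t$ the method outputs $\xu$. Now choose unit vectors $\vu_{t+2},\ldots,\vu_N\in\RR^m$ in turn, each orthogonal to its predecessors, to all $2t$ inquiry vectors, and to $\xu$. Every choice is possible, since it is subject to at most $(N-1)+2t+1<m$ homogeneous linear equations.

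For the finished chain, both inquiry vectors of round $i$ are orthogonal to $\vu_{i+1},\ldots,\vu_N$. By \eqref{eq:answers}, every answer we gave is the true oracle answer for the finished instance. Being deterministic, the method repeats the same run on this instance and outputs the same $\xu$, which satisfies \eqref{eq:hidden}.
\end{proof}

\section{Lower complexity bounds for bilinear saddle-point problems}\label{sec:spp}

We now use the same instances with $X$ and $Y$ the balls in Theorem~\ref{thm:spp}. The primal objective is $\phi(\vx)=f(\vx)+R_Y\|\vA\vx-\vb\|$. If $R\le R_X$, then $\vx^*\in X$, and \eqref{eq:weak} gives
\begin{equation}\label{eq:reduce}
\phi(\xu)-\psi(\yu)\ge\phi(\xu)-\phi(\vx^*).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spp}(i)]
Take $N=t+2$, $R=R_X$ and $f=f_3$. Then
\[
\phi(\vx)=\frac{L_f}{8}\|\vr(\vx)\|^2+aR_Y\|\vr(\vx)\|,\qquad \phi(\vx^*)=0.
\]
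Inserting \eqref{eq:res} and $a\ge L_A/2$ into \eqref{eq:reduce} gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spp}(ii)]
Take $N=2t+2$, $f=f_2$ and $R=L_AR_Y/(4\mu(t+1))\le R_X$, and define $\vy^*$ as in Section~\ref{sec:sc}. The estimates \eqref{eq:sc} used no property of the output other than \eqref{eq:hidden}, so they hold here. In particular, $\|\vy^*\|\le R_Y$. Since $\vb=\vA\vx^*$ and $\vA^\top\vy^*=-\mu\vx^*$, every $\vx$ satisfies
\[
\phi(\vx)\ge\frac\mu2\|\vx\|^2+\ip{\vA\vx-\vb}{\vy^*}
=\frac\mu2\|\vx\|^2-\mu\ip{\vx-\vx^*}{\vx^*}
=\phi(\vx^*)+\frac\mu2\|\vx-\vx^*\|^2.
\]
Thus $\vx^*$ is the unique primal solution. Setting $\vx=\xu$ and using \eqref{eq:reduce} and $\|\xu-\vx^*\|^2\ge R^2/2$ gives \eqref{eq:gap-sc}.
\end{proof}

\section{On the tightness of the bounds}\label{sec:tight}

On Euclidean balls, Nesterov's smoothing scheme \cite{nesterov2005} reaches a duality gap of
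\[
O\!\left(\frac{L_fR_X^2}{t^2}+\frac{L_AR_XR_Y}{t}\right)
\]
with $t$ oracle calls; see also \cite{clo}. Hence \eqref{eq:gap} is tight up to an absolute constant for every choice of $L_f$, $L_A$, $R_X$ and $R_Y$. For fixed $L_f$ this upper bound tends to zero with $R_X$, which explains why Theorem~\ref{thm:spp}(ii) has a lower limit on $R_X$. Upper bounds for affinely constrained problems are compared with the lower bounds in \cite[Section 5]{ox}.

The first term of \eqref{eq:obj} decays only like $1/t$, but this does not conflict with accelerated methods. Our instance has $L_f\|\vx^*\|\le L_A\|\vy^*\|\le2L_f\|\vx^*\|$, so the two terms are within a factor of two of each other. The same effect is noted in \cite[Remark 1]{ox}.

\section{Concluding remarks}\label{sec:end}

Both main theorems of \cite{ox} follow from the identities \eqref{eq:tele} and one adaptive choice of orthonormal vectors. The proof also covers an oracle that returns function values: in the setting of \eqref{eq:answers}, the three values are $0$, $\frac\mu2\|\vx\|^2$ and $\frac{L_f}{8}\|\vz\|^2$.

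The last section of \cite{ox} asks for hard instances when $L_f$, $L_A$ and the sizes of $X$ and $Y$ are all specified. Theorem~\ref{thm:spp}(i) provides them. We do not regard the resulting order as new, since it can also be obtained by taking the worse of the classical instances for smooth minimization and for linear equations. Two limitations of \cite{ox} remain here: the methods are deterministic, and in Theorem~\ref{thm:eco} the norms of $\vx^*$ and $\vy^*$ are not prescribed independently.

\end{document}
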